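# Fluctuations of a polynuclear growth model near a moving wall

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the droplet of the discrete polynuclear growth model with geometric nucleations, bounded by a moving wall that carries a geometric source. The wall may have any mean velocity in $(-1,1)$. Its trajectory is arbitrary, provided it stays within $o(t^{2/3})$ of a straight line at time $t$. We find the critical strength of the source and prove that, at this strength, the multi-point height fluctuations near the wall are those of the orthogonal to unitary transition of random matrix theory. Below it they are those of the symplectic to unitary transition; for points at the wall this needs a one-sided regularity condition. Above it the height on the wall is Gaussian. The first two results follow from a space-time limit theorem for finite-dimensional distributions, which also allows walls with a Hölder-$2/3$ profile on the scale $t^{2/3}$.

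[Keywords: polynuclear growth; KPZ universality class; moving boundary; Tracy–Widom distribution; directed landscape]

## 1. Introduction

The polynuclear growth (PNG) model is one of the few members of the KPZ class whose fluctuations can be computed. For the droplet in the infinite space, the height at one point follows the GUE Tracy–Widom law [1], and the profile is the Airy process [2].

A wall changes this picture. For a half space with a source at the origin, Baik and Rains [3] found that the height at the origin follows the GSE law for a weak source, the GOE law at one critical strength, and a Gaussian law above it. Sasamoto and Imamura [4] determined the multi-point fluctuations near the origin for the critical source and for no source. They obtained the orthogonal to unitary and the symplectic to unitary transitions at the soft edge [5].

Much has been added since. Pfaffian Schur processes gave other strengths and the critical window [6, 7], and the convergence of all layers is now known [8, 9, 10]. General initial data were solved for the exclusion process [11] and for the continuous PNG model [12]. Dauvergne and Zhang [13] constructed the half-space directed landscape, and Chen [14] proved that the continuous PNG model converges to it. Syed [15] built the critical half-space Airy sheet from full-space objects.

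In all these works the wall is at rest, and the exact formulas come from reflection in the wall. A wall that moves on the lattice has no such symmetry, even if its velocity is constant. We know of no formula or limit theorem for the heights near it. The moving wall of [16] is a different object: it blocks the leading particle of an exclusion process and carries no source.

In this article we show that the theorems of [4] do not depend on the symmetry. We keep the geometric nucleations and the droplet initial condition, and let the wall follow any trajectory within $o(t^{2/3})$ of a line with velocity in $(-1,1)$. The critical strength is explicit and depends only on this velocity and the bulk parameter. At that strength the orthogonal to unitary transition holds with no further assumption on the wall. Below it the symplectic to unitary transition holds, with a one-sided regularity condition for points at the wall (Theorem 5.1). The error $o(t^{2/3})$ cannot be replaced by $O(t^{2/3})$, and the regularity condition cannot be dropped. These results follow from Theorem 4.4, which also treats several times, the critical window, and walls with a Hölder-$2/3$ profile on the scale $t^{2/3}$.

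The main tool is an inequality: moving the wall away, together with its source, raises the heights in distribution. We use it to compare any wall, from both sides, with staircases made of a few macroscopic steps. The limit for a staircase can be written with the full-space directed landscape [20, 21].

The proof of the inequality adapts the censoring argument of Peres and Winkler [17], using the reversibility of stationary last passage percolation (see [19]). Liggett [18] used a related monotonicity for exclusion processes with reservoirs. The path estimates use barrier arguments in the style of [23] and a maximal inequality of the kind found in [21].

Section 2 defines the model and Section 3 proves the inequality. Section 4 takes the scaling limit. Section 5 treats walls with a constant mean velocity in the three regimes of the source. Section 6 examines the assumptions, and Section 7 concludes.

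## 2. Model

Fix $0<q<1$, put $\alpha=\sqrt q$, and let $0\le\gamma<1/\alpha$. We write $\mathrm{Geom}(r)$ for the law $(1-r)r^k$, $k\ge0$. Take independent variables
$$w(i,j)\sim \mathrm{Geom}(q),\quad (i,j)\in\mathbb Z^2,\qquad \xi_j\sim\mathrm{Geom}(\alpha\gamma),\quad j\ge1 .$$
We call $i$ the column and $j$ the row of the cell $(i,j)$, and order cells coordinatewise.

A *wall* is a nondecreasing integer sequence $b(0)=0,b(1),b(2),\dots$. Its domain is $\Omega_b=\{(i,j):j\ge1,\ i\ge b(j)\}$. The height $G=G^b$ is defined by $G(i,0)=0$ and
$$
\begin{aligned}
G(b(j),j)&=G(b(j),j-1)+\xi_j,\\
G(i,j)&=\max\{G(i-1,j),G(i,j-1)\}+w(i,j),\qquad i>b(j).
\end{aligned}\tag{2.1}
$$
Equivalently, the *source cell* $(b(j),j)$ has weight $\xi_j$, the other cells have weight $w$, and $G(p)$ is the largest weight of an up-right path in $\Omega_b$ ending at $p$. In particular $G$ is nondecreasing on $\Omega_b$.

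To see the PNG model, read $(i,j)$ as position $i-j$ at time $i+j-1$. The edge of $\Omega_b$ moves one unit left or right at each time, and the source fires whenever it has just moved left. For $b(j)=j$ the source stays at the origin and fires at odd times. This is the model of [4]. If $b(j)/j\to\kappa\in(0,\infty)$, the wall has mean velocity $(\kappa-1)/(\kappa+1)$.

We now fix $\kappa>0$ and introduce the scaling. For $\gamma>\alpha$, let $u_\gamma=\alpha/(\gamma-\alpha)$ and $v_\gamma=\alpha\gamma/(1-\alpha\gamma)$ be the means of $\mathrm{Geom}(\alpha/\gamma)$ and $\mathrm{Geom}(\alpha\gamma)$. Set
$$
\gamma_c=\frac{\sqrt\kappa+\alpha}{1+\alpha\sqrt\kappa},\qquad
u=u_{\gamma_c}=\frac{q+\alpha/\sqrt\kappa}{1-q},\qquad
v=v_{\gamma_c}=\frac{q+\alpha\sqrt\kappa}{1-q}. \tag{2.2}
$$
With $\Pi=(\sqrt\kappa+\alpha)(1+\alpha\sqrt\kappa)$, put
$$
d=\frac{\alpha^{1/3}\kappa^{-1/6}\Pi^{2/3}}{1-q},\qquad \ell=2\alpha^{-1/3}\kappa^{2/3}\Pi^{1/3}.
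$$
These constants satisfy
$$u(1+u)=v(1+v)/\kappa=2d^2/\ell. \tag{2.3}$$
For $p=(i,j)$ we write
$$
Y(p)=i-\kappa j,\qquad \Lambda(p)=ui+vj,\qquad \bar G(p)=G(p)-\Lambda(p).
$$
The scaled coordinates and the scaled height are
$$
[p]=\Big(\frac{Y(p)}{\ell N^{2/3}},\frac jN\Big),\qquad H_N(p)=\frac{\bar G(p)}{dN^{1/3}} .
$$

Finally, a cell $p=(i,j)\in\Omega_b$ is *$K$-regular* if
$$
b(j')-\kappa j'\le Y(p)+K(j-j')^{2/3}\qquad(1\le j'<j). \tag{2.4}
$$
If $b(j)-\kappa j$ is bounded, all cells are $K$-regular with one $K$.

## 3. Comparison of Walls

In this section we prove the following inequality.

**Proposition 3.1.**

(i) *Let $b\le b'$ be walls with the same $\gamma$. For all $p_1,\dots,p_m\in\Omega_{b'}$ and all real $s_1,\dots,s_m$,*
$$
\mathbb P[G^{b'}(p_a)\ge s_a\ \text{for all }a]\le \mathbb P[G^{b}(p_a)\ge s_a\ \text{for all }a].
$$

(ii) *If $\gamma>\alpha$, the increments of $G^b$ along any finite part of a row can be coupled below independent $\mathrm{Geom}(\alpha/\gamma)$ variables.*

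**Remark.** For $\gamma>\alpha$, and hence at $\gamma_c$, the source is stronger than the bulk. Passing from $b'$ to $b$ then replaces strong cells by weak ones, so (i) does not follow from the inclusion of the domains.

**Proof.** Suppose first that $\gamma\le\alpha$. In each row with $b'(j)>b(j)$, couple the source variable of $b'$ below $w(b'(j),j)$. In the other rows use the same source variable for both walls. Then $G^{b'}\le G^b$.

Now let $\gamma>\alpha$, and put $\mu=\alpha/\gamma$ and $\nu=\alpha\gamma$, so that $\mu\nu=q$. Only finitely many rows matter. Fix a column $M$ to the right of the given cells and of both walls in these rows. A row of heights is a nondecreasing integer vector $g=(g_l,\dots,g_M)$. Put
$$\pi(g)=(1-\mu)^{M-l}\mu^{g_M-g_l}.$$
Call a measure $\pi(g)F(g)$ *increasing* if $F(g)\le F(\tilde g)$ whenever $g\le\tilde g$ and $g_M=\tilde g_M$. The law of row $0$ is increasing, since there $F$ is a multiple of $\mathbf 1\{g_0\ge0,\ g_M=0\}$. Three operations preserve this property.

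(a) *Multiplication by $\mathbf 1\{g_i\ge s\}$.* This is clear.

(b) *Deletion of $g_l$.* This replaces $F$ by $\mathbb E\,F(g_{l+1}-I,g_{l+1},\dots,g_M)$, where $I\sim\mathrm{Geom}(\mu)$.

(c) *Passage to the next row, with the source in column $l$.* For $g\le g'$ the transition probability is
$$
Q(g,g')=(1-\nu)(1-q)^{M-l}\,\nu^{g'_l-g_l}\prod_{i>l}q^{\,g'_i-\max(g'_{i-1},g_i)} .
$$
Define a backward step from $g'$ to $g$ by
$$
g_M=g'_M-\xi,\qquad g_{i-1}=\min(g'_{i-1},g_i)-w_i, \tag{3.1}
$$
with independent $\xi\sim\mathrm{Geom}(\nu)$ and $w_i\sim\mathrm{Geom}(q)$. It has the same support $g\le g'$, and its transition probability is
$$
Q^*(g',g)=(1-\nu)(1-q)^{M-l}\,\nu^{g'_M-g_M}\prod_{i>l}q^{\,\min(g'_{i-1},g_i)-g_{i-1}} .
$$
Since $\max(x,y)+\min(x,y)=x+y$ and $q/\nu=\mu$, we have $\pi(g)Q(g,g')=\pi(g')Q^*(g',g)$. Hence the new density at $g'$ is $\mathbb EF(g)$, with $g$ given by (3.1). The map (3.1) is monotone in $g'$, and $g_M$ depends only on $g'_M$ and $\xi$. So the new measure is increasing.

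It follows that the law of any row is increasing. This remains true after imposing constraints $G(p_a)\ge s_a$ in that row and earlier rows, and after deleting initial coordinates.

In particular, given $g_{l+1},\dots,g_M$, the increment $g_{l+1}-g_l$ has the law $\mathrm{Geom}(\mu)$ weighted by a nonincreasing function. It is therefore stochastically below $\mathrm{Geom}(\mu)$. Revealing the increments from right to left proves (ii).

For (i), move $b$ to $b'$ one unit at a time, beginning with the highest relevant row. It thus suffices to treat two walls which differ only in row $j$, with $b(j)=l$ and $b'(j)=l+1$. Let $\pi F$ be the law of row $j-1$ on the columns $l,\dots,M$, restricted to the constraints in rows below $j$.

Fix $g_{l+1},\dots,g_M$ and put $J=G(l+1,j)-g_{l+1}$. The conditional probability of the remaining constraints is a nondecreasing function $\Psi(J)$, the same for both walls. For $b'$ we have $J=\xi_j$. For $b$ we have
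$$J=w(l+1,j)+(\xi_j-I)^+,\qquad I=g_{l+1}-g_l .$$
If $I$ is an independent $\mathrm{Geom}(\mu)$ variable, then
$$
\mathbb E\,z^{(\xi_j-I)^+}=\frac{(1-\nu)(1-qz)}{(1-q)(1-\nu z)},
$$
so $w+(\xi_j-I)^+$ has the law of $\xi_j$. Two nonincreasing functions of $I$ are positively correlated. Therefore
$$
\mathbb E\big[F(g_{l+1}-I,g_{l+1},\dots)\,\Psi(w+(\xi_j-I)^+)\big]\ \ge\ \mathbb E F(g_{l+1}-I,g_{l+1},\dots)\;\mathbb E\Psi(\xi_j).
$$
Summing against $\pi(g_{l+1},\dots,g_M)$ gives the probability for $b$ on the left and that for $b'$ on the right. ∎

## 4. Scaling Limit

### 4.1 Bulk

For $p\le p'$, let $L(p,p')$ be the largest $w$-weight of an up-right path from $p$ to $p'$, with the first cell not counted. No wall is present here. Put $\bar L(p,p')=L(p,p')-\Lambda(p'-p)$. Constants in this subsection depend only on $q$ and $\kappa$. We use two known results.

The first is Theorem 1.7 of [21]. The fields $L$ for different $N$ can be coupled with the directed landscape $\mathcal L(y,s;x,t)$, a random continuous function on $\{s<t\}$, so that almost surely
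$$
\frac{\bar L(p,p')}{dN^{1/3}}-\mathcal L([p];[p'])\to0 \tag{4.1}
$$
uniformly for $([p];[p'])$ in compact subsets of $\{s<t\}$.

The second concerns the limit shape $\psi(i,j)=(q(i+j)+2\alpha\sqrt{ij})/(1-q)$ of [1]. Theorem 1.1 of [22] gives
$$\mathbb P[L(0,(i,j))\le\psi(i,j)-xj^{1/3}]\le e^{-cx^3}$$
for large $j$ and $C\le x\le cj^{2/3}$, uniformly for $i/j$ in a compact subset of $(0,\infty)$. Also $L\ge0$, and $\mathbb EL\le\psi$ by superadditivity. Hence, for $p=(i,j)$ with $j\ge1$ and $\kappa/4\le i/j\le4\kappa$,
$$
\mathbb E|L(0,p)-\psi(p)|\le Cj^{1/3},\qquad c_1\frac{Y(p)^2}j\le\Lambda(p)-\psi(p)\le c_2\frac{Y(p)^2}j . \tag{4.2}
$$
The second statement holds because $\Lambda-\psi$ is a positive multiple of $(\sqrt i-\sqrt{\kappa j})^2$.

**Lemma 4.1.** *There are $c,C>0$ and $\theta_1\in(0,1)$ such that, for every cell $p$ and all $n\ge1$ and $R>0$, each of the following holds outside an event of probability at most $Cn^{4/3}/R^2$.*

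(i) *For all lattice vectors $e\in[0,2\kappa n]\times[0,n]$ with $|Y(e)|\ge R$, both $\bar L(p-e,p)$ and $\bar L(p,p+e)$ are at most $-cY(e)^2/n$.*

(ii) *Let $p'$ be a given cell $n$ rows above $p$, with $|Y(p'-p)|\le\min(\theta_1R,\kappa n/2)$. Then $\bar L(p,p')\ge-cR^2/n$, and every cell $z$ of a maximizing path satisfies $|Y(z-p)|<2R$.*

**Proof.** (i) We may assume $C_0n^{2/3}\le R\le2\kappa n$ with $C_0$ large, so $n$ is large too. Fix a small $\theta\le1/8$. For $y=\pm R(1+\theta)^k$, $k\ge0$, let $Z_y$ be the set of cells $z=p-e$ with $e$ in the rectangle and $1\le Y(e)/y\le1+\theta$. If $Z_y$ is not empty, then $-\kappa n\le y\le2\kappa n$.

Choose a cell $o$ lying $2n$ rows below $p$, with $|Y(p-o)-y|\le1$. For $z\in Z_y$, the vector $z-o$ spans between $n$ and $2n$ rows, and $|Y(z-o)|\le2\theta|y|$. Thus (4.2) applies to $p-o$ and to $z-o$. In particular
$$
\mathbb P[\bar L(o,z)\ge-4c_2\theta^2y^2/n-Cn^{1/3}]\ge1/2 .
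$$

Examine the cells of $Z_y$ in decreasing order of $i+j$. The event that $z$ is the first with $\bar L(z,p)>-4cy^2/n$ depends only on weights strictly above the antidiagonal of $z$. It is therefore independent of $L(o,z)$. By superadditivity, the probability that such a cell exists is at most
$$
2\,\mathbb P[\bar L(o,p)\ge-4(c+c_2\theta^2)y^2/n-Cn^{1/3}].
$$
We have $(\Lambda-\psi)(p-o)\ge c_1y^2/(4n)$. For small $c,\theta$ and large $C_0$, the last event forces $L(o,p)-\psi(p-o)\ge c_1y^2/(8n)$. By (4.2) this has probability at most $Cn^{4/3}/y^2$. Summing over $y$ proves the bound for $\bar L(p-e,p)$. For $\bar L(p,p+e)$, place $o$ above $p$ and examine the cells in increasing order.

(ii) Choose $\theta_1$ with $c_2\theta_1^2\le c/2$. The lower bound follows from (4.2) and Markov's inequality. If a path contains $z$ with $|Y(z-p)|\ge2R$, then $|Y(p'-z)|\ge R$. By (i) its centered weight is at most $-5cR^2/n$, so it is not maximizing. ∎

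The next lemma bounds the cost of leaving the wall and of returning to it. It holds for every $\gamma$.

**Lemma 4.2.** *There is $C$ such that the following holds for $n\ge C$, $1\le A\le n^{1/20}$ and $K\le A/5$.*

(i) *Suppose $b(j)-\kappa j\le Kj^{2/3}$ for $j\le n$. If $p$ lies in row $n$ and $Y(p)=An^{2/3}$, then*
$$\mathbb P[\bar G(p)<-CA^2n^{1/3}]\le C/A^2 .$$

(ii) *Suppose $p$ is $K$-regular. Let $p'$ lie in a positive row, $n$ rows below $p$, with $Y(p'-p)=An^{2/3}$. Then $p'\in\Omega_b$ and*
$$\mathbb P[\bar G(p)-\bar G(p')<-CA^2n^{1/3}]\le C/A^2 .$$

**Proof.** (i) Fix $\rho\in(0,1)$ with $1-\rho^{3/5}\le\theta_1/8$. Put
$$n_k=\lfloor\rho^kn\rfloor,\qquad y_k=An^{2/3}\rho^{3k/5},$$
and stop at the first $k=k_*$ with $\rho^k\le n^{-2/3}$. For large $n$, all $y_k$ and $n_k$ are large, and $y_k/n_k\le Cn^{-1/60}$. Choose $z_k$ in row $n_k$ with $|Y(z_k)-y_k|\le1$ and $z_0=p$.

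Apply Lemma 4.1(ii) between $z_{k+1}$ and $z_k$, with $R=y_k/4$. The maximizing path satisfies $Y\ge y_k/4>Kn_k^{2/3}$, so it lies strictly to the right of the wall. The exceptional probabilities sum to at most $CA^{-2}\sum_k\rho^{2k/15}$. The losses sum to at most $CA^2n^{1/3}\sum_k\rho^{k/5}$. Finally $\bar G(z_{k_*})\ge-\Lambda(z_{k_*})\ge-Cn^{1/3}$. Concatenating the paths proves (i).

(ii) Take $z_k$ to be $n_k$ rows below $p$, with $|Y(z_k-p)-y_k|\le1$ and $z_0=p'$. The same estimates apply, and (2.4) keeps the paths to the right of the wall. At the end $z_{k_*}\le p$, so $G(p)\ge G(z_{k_*})$, while $\Lambda(p-z_{k_*})\le Cn^{1/3}$. ∎

### 4.2 Staircase Walls

A *profile* is a function $f:[0,\infty)\to\mathbb R$ with $f(0)=0$ which is Hölder continuous of exponent $2/3$ on bounded intervals. We let the strength depend on $N$ and assume
$$
dN^{1/3}\log(\gamma_c/\gamma_N)\to\varpi\in(-\infty,\infty]. \tag{4.3}
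$$
The critical source has $\varpi=0$. Every fixed $\gamma\in[0,\gamma_c)$ has $\varpi=\infty$.

A *staircase* with profile $f$ and mesh $\varepsilon>0$ is given by corners $o_k=(i_k,j_k)$, depending on $N$, with $o_0=0$ and $[o_k]\to(f(k\varepsilon),k\varepsilon)$. Its wall is $\hat b(j)=i_k$ in the *slab* $j_k<j\le j_{k+1}$. Only finitely many corners will matter.

We next define its limit. Let $B_k$ be standard Brownian motions, independent of each other and of $\mathcal L$. Put $W_k(y)=\sqrt2B_k(y)-2\varpi y$ for $y>0$; this is $-\infty$ when $\varpi=\infty$. Start from $\mathfrak h_\varepsilon(0,0)=0$ and $\mathfrak h_\varepsilon(y,0)=-\infty$ for $y>0$. Writing $f_k=f(k\varepsilon)$, define for $k\varepsilon<t\le(k+1)\varepsilon$
$$
\begin{aligned}
\mathfrak h_\varepsilon(x,t)&=\sup_{y\in\mathbb R}\{\mathfrak g_k(y)+\mathcal L(y,k\varepsilon;x,t)\},\\
\mathfrak g_k(y)&=\begin{cases}\mathfrak h_\varepsilon(y,k\varepsilon),&y\ge f_k,\\ \mathfrak h_\varepsilon(f_k,k\varepsilon)+W_k(f_k-y),&y<f_k.\end{cases}
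\end{aligned}\tag{4.4}
$$
Thus the surface evolves in the infinite space, and at the times $k\varepsilon$ its part behind the wall is replaced by a fresh Brownian motion. The law of $\mathfrak h_\varepsilon$ depends only on $f$, $\varpi$ and $\varepsilon$.

**Proposition 4.3.** *Consider a staircase with profile $f$ and mesh $\varepsilon$, and assume (4.3). For $1\le a\le m$ let $[p_a]\to(x_a,t_a)$, where $t_a>0$, $t_a\notin\varepsilon\mathbb Z$ and $x_a\ge f(t_a)$.*

(i) *The vector $(H_N(p_a))_a$ converges in distribution to the finite vector $(\mathfrak h_\varepsilon(x_a,t_a))_a$.*

(ii) *For each $\delta>0$ there is $C$, independent of $\varepsilon$, such that the following has probability at least $1-C\varepsilon^{1/3}$ for large $N$. Each $p_a$ is reached by a maximizing path whose cells have scaled coordinates $(x,t)$ with $x\ge f(t)-\delta$.*

**Proof.** The boundary of slab $k$ has a horizontal and a vertical part. For $z=(i,j_k)$ with $i>i_k$, put $z^+=z+(0,1)$. For $z=(i_k,j)$ with $j>j_k$, put $z^+=z+(1,0)$. For $p$ in the slab and off the wall,
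$$
\bar G(p)=\max_{z:\,z^+\le p}V(z,p),\qquad V(z,p)=\bar G(z)+\bar L(z^+,p)+w(z^+)-\Lambda(z^+-z). \tag{4.5}
$$
With probability tending to one, the last two terms are $O(\log N)$ uniformly in $z$.

On the vertical part, $\bar G(i_k,j_k+r)=\bar G(o_k)+S_k(r)$, where $S_k$ is a random walk with steps $\xi_j-v$. We write $z_0=o_k+(0,1)$ and $n=\lceil2\varepsilon N\rceil$. Lemma 4.1(i) with this $n$ covers all the vectors $p-z^+$ used below.

We also need the usual crossing inequality. Let $Y(z)<Y(z')$, let $p\le p'$ lie in one row, and suppose $z^+,z'^+\le p$. Paths from $z^+$ to $p'$ and from $z'^+$ to $p$ must meet, so
$$
V(z,p')-V(z',p')\le V(z,p)-V(z',p). \tag{4.6}
$$

(i) First let $\varpi$ be finite. By (2.3), (4.3) and Donsker's theorem,
$$S_k(\lfloor y\ell N^{2/3}/\kappa\rfloor)/(dN^{1/3})\to W_k(y).$$
Choose a coupling in which this convergence and (4.1) are almost sure and locally uniform. We show by induction that the scaled heights in row $j_k$, $k\ge1$, converge in probability to $\mathfrak h_\varepsilon(\cdot,k\varepsilon)$, locally uniformly.

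On both parts of the boundary of slab $k$, the difference $\bar G(z)-\bar G(o_k)$ is bounded above by a random walk with bounded variance and drift $O(N^{-1/3})$. For the horizontal part this is Proposition 3.1(ii). Also $\bar G(o_k)/N^{1/3}$ is tight, by induction. Kolmogorov's inequality on dyadic blocks gives
$$
\bar G(z)\le X_N\big(N^{1/3}+N^{-1/3}|Y(z-o_k)|\big) \tag{4.7}
$$
for all relevant $z$, with $X_N$ tight.

Let $p$ be a cell of the slab with $[p]\to(x,t)$ and $t>k\varepsilon$. Then $V(z_0,p)/N^{1/3}$ is tight. The quadratic loss in Lemma 4.1(i) beats the linear gain in (4.7). Hence the maximizers in (4.5) are tight on the scale $N^{2/3}$ around $o_k$. By (4.6), tightness for two cells of a row implies it simultaneously for all cells between them.

On a compact range of $z$, every term of (4.5) converges uniformly after scaling. The one exception is the horizontal part for $k=0$. There $\bar G(i,0)=-ui$, so only the corner contributes in the limit. Enlarging the compact range shows that (4.4) is finite and is the limit of (4.5). This completes the induction and gives the convergence at the $p_a$.

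Now let $\varpi=\infty$. The heights increase with $\gamma$ under the monotone coupling, so (4.7) follows from the critical case. Moreover $S_k$ is dominated by the walk for any finite $\varpi$. After scaling, its supremum over a compact range therefore tends to $0$ in probability, and its supremum away from the corner tends to $-\infty$. The vertical part contributes only its corner, and the rest of the proof is unchanged.

(ii) We may assume that $\varepsilon$ is small, so that $f$ varies by less than $\delta/20$ in each relevant slab. Put $D=\delta\ell N^{2/3}$.

For a slab which is crossed completely, let $p'=o_{k+1}$. For the slab in which $p_a$ lies, let $p'\le p_a$ be a cell in the row of $p_a$ with $[p']\to(f(t_a),t_a)$. In either case the part of the path in the slab ends at a cell $p\ge p'$ in the row of $p'$. For large $N$ we have $|Y(p'-o_k)|\le D/20$.

We first show that the path does not climb far along the wall. Let $z$ be on the vertical part, with $y=Y(o_k-z)\ge D/8$. The following bounds hold simultaneously for all such $z$.

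- We have $\bar L(z^+,p')\le-cy^2/(4n)$, except with probability $Cn^{4/3}/D^2$. This is Lemma 4.1(i), since $Y(p'-z^+)\ge y/2$.
- We have $\bar L(z_0^+,p')\ge-cy^2/(16n)$, except with probability $Cn^{4/3}/D^2$. Indeed (4.2) and the Hölder continuity of $f$ give $\mathbb E|\bar L(z_0^+,p')|\le Cn^{1/3}$.
- We have $S_k(y/\kappa)\le cy^2/(16n)$, except with probability $Cn^2/D^3$. The mean is at most $CyN^{-1/3}$, which is less than half the bound for small $\varepsilon$. Kolmogorov's inequality on dyadic blocks controls the rest.

Together they give $V(z,p')<V(z_0,p')$. By (4.6), $z$ is then not a maximizer for any $p\ge p'$ in that row.

Next we place a barrier. Let $z_1=(i_k+1,\,j_k+\lceil D/(4\kappa)\rceil)$. Choose $p_1'$ in the row of $p'$ with $|Y(p_1'-z_1)|\le1$, and take a maximizing bulk path from $z_1$ to $p_1'$. By Lemma 4.1(ii) with $R=D/20$, it satisfies $Y\ge Y(o_k)-D/2$, except with probability $Cn^{4/3}/D^2$.

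Our path enters the interior of the slab below $z_1$ and ends to the right of $p_1'$. If it meets the barrier, replace its part between the first and last meetings by the corresponding part of the barrier. This preserves its weight and leaves it weakly to the right of the barrier. In the rows below $z_1$, every cell of the slab already has $Y\ge Y(o_k)-D/2$. So the whole part in the slab satisfies $x\ge f(t)-\delta$.

For each $p'$ the exceptional probability is at most $C\varepsilon^{4/3}$ when $N$ is large. There are at most $C/\varepsilon$ such cells. ∎

### 4.3 Near the Wall

We now take general walls $b_N$ which follow a profile $f$. We assume that, for every $T$ and for some $K$ independent of $N$,
$$
\max_{j\le TN}\Big|\frac{b_N(j)-\kappa j}{\ell N^{2/3}}-f\Big(\frac jN\Big)\Big|\to0,\qquad b_N(j)-\kappa j\le Kj^{2/3}\quad(1\le j\le N). \tag{4.8}
$$

**Theorem 4.4.** *Assume (4.3) and (4.8). For $1\le a\le m$ let $p_a\in\Omega_{b_N}$ satisfy $[p_a]\to(x_a,t_a)$ with $t_a>0$. If $\varpi=\infty$, assume also that each $p_a$ with $x_a=f(t_a)$ is $K$-regular, with $K$ independent of $N$. Then the following two limits in distribution exist and are equal:*
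$$
\lim_{N\to\infty}\big(H_N(p_a)\big)_a=\lim_{\varepsilon\to0}\big(\mathfrak h_\varepsilon(x_a,t_a)\big)_a . \tag{4.9}
$$
*Here $\varepsilon$ runs through the meshes with $t_a\notin\varepsilon\mathbb Z$ for all $a$.*

**Remark.** The right side depends only on $f$, $\varpi$ and the points $(x_a,t_a)$. The limit is therefore independent of $q$, of $\kappa$, and of the motion of the wall on scales below $N^{2/3}$. No half-space formula is used in the proof.

**Proof.** Write $H_N$ and $\mathfrak h_\varepsilon$ for the two vectors, and read inequalities between vectors coordinatewise. Let $t_*=\min t_a$ and $T=\max t_a+1$. After increasing $K$, the second bound in (4.8) holds for $j\le TN$ and large $N$.

*Upper bound.* Take the staircase with $j_k=\lfloor k\varepsilon N\rfloor$ and $i_k=b_N(j_k)$. Then $\hat b\le b_N$. Propositions 3.1 and 4.3 give, for every $s\in\mathbb R^m$,
$$
\limsup_N\mathbb P[H_N\ge s]\le\mathbb P[\mathfrak h_\varepsilon\ge s]. \tag{4.10}
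$$

*Reduction to regular points.* Let $e_N\to0$ be the maximum in (4.8). A cell with scaled coordinates $(x,t)$, $t\le T$, and $x\ge f(t)+e_N$ is $K$-regular, with $K$ determined by the Hölder constant of $f$. This covers the points with $x_a>f(t_a)$.

Any other $p_a$ becomes regular after a shift to the right by $\lceil2e_N\ell N^{2/3}\rceil$ columns. If $\varpi$ is finite, Proposition 3.1(ii) shows that this shift increases $H_N(p_a)$ by at most $o(1)$ in probability. For lower bounds we may therefore assume that all $p_a$ are $K$-regular.

*Tightness.* Tightness from above follows from (4.10) for single points. For the other side, take a cell in the row halfway to $p_a$ with $Y$ close to $AN^{2/3}$, where $A$ is large. The two parts of Lemma 4.2 give $\mathbb P[H_N(p_a)<-CA^2]\le C/A^2$ for large $N$.

*A smaller copy of the staircase.* For the lower bound we fit a slightly reduced staircase to the right of the wall. Let $A$ be large and $\eta$ small, and set
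$$
\delta=A\eta^{2/3},\qquad\lambda=1-2\eta/t_*,\qquad\omega=\varpi(\lambda^{-1/3}-1),
$$
with $\omega=0$ if $\varpi=\infty$. Define
$$
\Theta(x,t)=(\lambda^{2/3}x+\omega\lambda t,\ \lambda t),\qquad\phi(x,t)=2\omega\lambda^{2/3}x+\omega^2\lambda t .
$$
The scaling and shear symmetries of the landscape [20, Lemma 10.2] state that, as processes,
$$
\mathcal L(\Theta(y,s);\Theta(x,t))\overset d=\lambda^{1/3}\mathcal L(y,s;x,t)-\phi(x,t)+\phi(y,s).
$$
Our choice of $\omega$ gives $W_k(\lambda^{2/3}y)\overset d=\lambda^{1/3}W_k(y)+2\omega\lambda^{2/3}y$.

Let $\tilde f(\lambda t)=\lambda^{2/3}f(t)+\omega\lambda t$. Let $\tilde{\mathfrak h}$ be the field (4.4) with profile $\tilde f$, mesh $\lambda\varepsilon$ and the same $\varpi$. Induction over the slabs gives
$$
\tilde{\mathfrak h}\circ\Theta\overset d=\lambda^{1/3}\mathfrak h_\varepsilon-\phi . \tag{4.11}
$$

Choose cells $z=(i_z,j_z)$ and $p'_a$ with
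$$[z]\to(\delta,\eta),\qquad [p'_a-z]\to\Theta(x_a,t_a).$$
Both $1-\lambda$ and $\omega$ are $O(\eta)$, and $f$ is Hölder. Hence, for large $A$ and small $\eta$,
$$
\delta+\tilde f(t)\ge f(\eta+t)+\delta/2\qquad(0\le t\le T). \tag{4.12}
$$
In the limiting scaled coordinates, $p'_a$ lies below $p_a$ by an amount in $[\eta,C\eta]$, and to its right by an amount in $[\delta/2,2\delta]$.

Thus Lemma 4.2(i) applies to $z$, and Lemma 4.2(ii) to each pair $p_a,p'_a$, with parameters comparable to $A$. Put $\Delta=CA^2\eta^{1/3}$. For large $N$,
$$
\mathbb P[H_N(z)<-\Delta]+\sum_a\mathbb P[H_N(p_a)<H_N(p'_a)-\Delta]\le C/A^2, \tag{4.13}
$$
where $C$ does not depend on $A$ or $\eta$.

*Lower bound.* Take a staircase $\hat b$ with profile $\tilde f$ and mesh $\lambda\varepsilon$, and translate it by $z$. Let $\hat G$ be the height in the translated domain, which starts in row $j_z+1$. Define
$$
b'(j)=\begin{cases}b_N(j),&j\le j_z,\\ \max\{b_N(j),\ i_z+\hat b(j-j_z)\},&j>j_z.\end{cases}
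$$
This is a wall with $b'\ge b_N$, and $p'_a\in\Omega_{b'}$. Use the same variables $w$ and $\xi$ for all three models.

Apply Proposition 4.3(ii) with $\delta/4$. By (4.8) and (4.12), except with probability $C'\varepsilon^{1/3}$, each $\hat G(p'_a)$ is attained by a path strictly to the right of $b_N$. Here $C'$ may depend on $A$ and $\eta$, but not on $\varepsilon$. Such a path lies in $\Omega_{b'}$ and has the same source cells there. Consequently
$$
G^{b'}(p'_a)\ge G^{b_N}(z)+\hat G(p'_a)\qquad\text{for all }a. \tag{4.14}
$$

We now pass from $p_a$ to $p'_a$ by (4.13), from $b_N$ to $b'$ by Proposition 3.1, and then to the staircase by (4.14). With Proposition 4.3(i) and (4.11), this yields
$$
\liminf_N\mathbb P[H_N>s]\ \ge\ \mathbb P[\lambda^{1/3}\mathfrak h_\varepsilon-\phi>s+2\Delta]-C/A^2-C'\varepsilon^{1/3},
$$
where $\phi$ is evaluated at the points $(x_a,t_a)$.

Fix $\zeta>0$. Given $A$, choose $\eta$ so small that the event on the right contains $\{\mathfrak h_\varepsilon\ge s+\zeta\}$. Let $\varepsilon\to0$, and then let $A\to\infty$. We obtain
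$$
\liminf_N\mathbb P[H_N>s]\ge\limsup_{\varepsilon\to0}\mathbb P[\mathfrak h_\varepsilon\ge s+\zeta]. \tag{4.15}
$$

Finally, let $\mathcal H$ be any subsequential limit of $H_N$. By (4.10) and (4.15), for all $s$ and $\zeta>0$,
$$
\mathbb P[\mathcal H>s]\le\liminf_{\varepsilon\to0}\mathbb P[\mathfrak h_\varepsilon\ge s]\le\limsup_{\varepsilon\to0}\mathbb P[\mathfrak h_\varepsilon\ge s]\le\mathbb P[\mathcal H\ge s-\zeta].
$$
So $\mathfrak h_\varepsilon$ converges in distribution to $\mathcal H$. All subsequential limits therefore coincide, which proves (4.9). ∎

## 5. Wall with a Constant Mean Velocity

### 5.1 Critical and Weak Source

To identify the limit for $f=0$ we use the theorems of Sasamoto and Imamura [4, Sections 4.3 and 5.2]; see also [7, 8, 9]. Take $\kappa=1$, $b(j)=j$ and $p_a=(N+n_a,N-n_a)$ with $[p_a]\to(\tau_a,1)$, $\tau_a\ge0$. Their result is
$$
\lim_{N\to\infty}\mathbb P[H_N(p_a)+\tau_a^2\le s_a\ \text{for all }a]=\sqrt{\det(1+\mathcal K_\beta\mathcal G)}, \tag{5.1}
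$$
with $\beta=1$ for $\gamma=1$ and $\beta=4$ for $\gamma=0$. Here $\mathcal G(\tau_a,\cdot)=-\mathbf 1_{(s_a,\infty)}$. The $2\times2$ matrix kernels $\mathcal K_1$ and $\mathcal K_4$ are those of the orthogonal to unitary and symplectic to unitary transitions at the soft edge. We do not need their form. For one point at $\tau=0$, the right side is the GOE or GSE distribution $F_\beta(s)$, in the convention of [3].

**Theorem 5.1.** *Let $0<q<1$ and $\kappa>0$, and let $b$ be any wall with*
$$b(j)=\kappa j+o(j^{2/3}).$$
*Let $p_a\in\Omega_b$ satisfy $[p_a]\to(\tau_a,1)$ for $1\le a\le m$.*

(i) *If $\gamma=\gamma_c$, then (5.1) holds with $\beta=1$. In particular*
$$\lim_{N\to\infty}\mathbb P\big[G(b(N),N)\le u\,b(N)+vN+s\,dN^{1/3}\big]=F_1(s).$$

(ii) *If $0\le\gamma<\gamma_c$, and the points with $\tau_a=0$ are $K$-regular with $K$ independent of $N$, then (5.1) holds with $\beta=4$.*

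(iii) *If $\gamma_N$ satisfies (4.3) with finite $\varpi$, then $(H_N(p_a))_a$ has the same limit as for the wall $b(j)=j$ with the same $\varpi$.*

**Remark.** The points may be taken at one PNG time or in one row. For $b(j)=\lfloor\kappa j\rfloor$, and for all walls at bounded distance from it, the condition in (ii) is automatic. Parts (i) and (iii) also cover almost every realization of an independent random wall whose increments are i.i.d. with mean $\kappa$ and finite variance. The limit in (iii) is the crossover process computed in [6, 7, 8].

**Proof.** The wall satisfies (4.8) with $f=0$. In (i) we have $\varpi=0$, and in (ii) we have $\varpi=\infty$. The wall $b(j)=j$, for which $\gamma_c=1$, also has $f=0$, and all its cells are regular. It has $\varpi=0$ when $\gamma=1$ and $\varpi=\infty$ when $\gamma=0$. By Theorem 4.4 the two walls give the same limit for the same $\varpi$. This proves (iii), and (5.1) gives (i) and (ii). ∎

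### 5.2 Strong Source

Above $\gamma_c$ the height on the wall is Gaussian.

**Proposition 5.2.** *Let $b(j)/j\to\kappa$ and $\gamma_c<\gamma<1/\alpha$. Then*
$$N^{-1/2}\big(G(b(N),N)-u_\gamma b(N)-v_\gamma N\big)$$
*converges in distribution to a centered Gaussian variable with variance $\sigma^2=v_\gamma(1+v_\gamma)-\kappa u_\gamma(1+u_\gamma)>0$.*

**Proof.** The quantity $\sigma^2$ is the derivative of $\kappa u_\gamma+v_\gamma$ with respect to $\log\gamma$. It increases strictly with $\gamma$ and vanishes at $\gamma_c$, by (2.3). Thus $\sigma^2>0$ and $\kappa u_\gamma+v_\gamma>\kappa u+v$.

Let $G^*$ solve (2.1) with $G^*(i,0)=I_1+\dots+I_i$. The $I_i$ are independent $\mathrm{Geom}(\alpha/\gamma)$ variables, independent of $w$ and $\xi$. After subtracting $G^*(M,0)$, row $0$ has the law $\pi(g)\mathbf 1\{g_M=0\}$ in the notation of Section 3. Under operations (b) and (c) the density remains a function of $g_M$ alone, and each step (c) convolves it with $\mathrm{Geom}(\alpha\gamma)$. Hence
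$$
G^*(M,j)-G^*(M,0)\overset d=\xi_1+\dots+\xi_j\qquad(M\ge b(j)). \tag{5.2}
$$
Put $z_j=(b(j),j)$. Exponential bounds for sums of geometric variables and the Borel–Cantelli lemma give $G^*(z_j)/j\to\kappa u_\gamma+v_\gamma$ almost surely.

Let $G^c$ be the same construction for the wall $b\equiv0$ and strength $\gamma_c$. Use the same $w$, and couple its initial increments above the $I_i$. Then $G^c(z_j)/j\to\kappa u+v$ almost surely.

A path for $G^*$ which ends at $z_j$ and has no earlier source cell has weight at most $G^c(z_j)+\xi_j$. It is therefore not maximizing once $j$ exceeds some finite random $j_0$. So a maximizing path for $G^*(z_N)$ meets its first source cell in a row $j\le j_0$. It follows that
$$0\le G^*(z_N)-G(z_N)\le G^*(z_{j_0}).$$
By (5.2), $G(z_N)-\sum_{i\le b(N)}I_i$ obeys the central limit theorem with limiting variance $v_\gamma(1+v_\gamma)$. Its two terms are independent, and the sum has limiting variance $\kappa u_\gamma(1+u_\gamma)$. Dividing the characteristic functions proves the claim. ∎

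## 6. Discussions

The error $o(j^{2/3})$ in Theorem 5.1 cannot be replaced by $O(j^{2/3})$. Take $\varpi=0$ and $f(t)=A(1-6|t-2/3|)^+$. A single wall with $b(j)=\kappa j+O(j^{2/3})$ can follow this profile along a rapidly increasing sequence of $N$. By (4.10), the limiting height on the wall at time $1$ is stochastically below $\mathfrak h_{2/3}(0,1)$.

At fixed times the landscape differs from $-(x-y)^2/(t-s)$ only by logarithmic terms [20, Corollary 10.7]. Hence $\mathfrak h_{2/3}(y,2/3)\le X-y^2$ for $y\ge0$, where $X$ is finite and does not depend on $A$. The second slab adds at most $O(\sqrt A)$ in probability. So $\mathfrak h_{2/3}(0,1)\to-\infty$ in probability as $A\to\infty$, and for large $A$ the limit is not $F_1$.

The regularity condition for a weak source cannot be dropped either. Take $\gamma=0$ and $b_N(j)=\lfloor\kappa j\rfloor$, except that $b_N$ is held constant in the last $\sqrt N$ rows up to $N$. The height on the wall does not grow in those rows, so $H_N(b_N(N),N)\to-\infty$ in probability, although (4.8) holds with $f=0$. Again one wall can do this along a sparse sequence of $N$. The critical source makes up exactly this loss, because its mean is $v$.

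We have treated the droplet initial condition, geometric weights and finite-dimensional distributions. For a curved profile, (4.9) determines the limit, but we have no Fredholm formula for it. Convergence to the half-space directed landscape of [13] for a moving wall is not proved here.

## 7. Conclusion

We have studied the geometric PNG droplet near a moving wall. For every wall within $o(t^{2/3})$ of a line with velocity in $(-1,1)$, the critical strength is given by (2.2). At that strength the fluctuations near the wall are those of the orthogonal to unitary transition. Below it they are those of the symplectic to unitary transition, provided the points at the wall are regular. Above it the height on the wall is Gaussian. Formula (4.9) expresses both transition processes through the full-space directed landscape and extends them to walls with a Hölder-$2/3$ profile.
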